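# A Short Proof of Optimal Random Perturbation at Multiple Privacy Levels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Uniform perturbation keeps a sensitive value with probability $p$, and otherwise replaces it with a random element of its finite domain. Xiao, Tao, and Chen (VLDB 2009) showed that a data holder can serve any fixed sequence of retention probabilities online, so that each answer is a uniform perturbation and no coalition learns more than its most trusted member. When the probabilities are at least a constant $c>0$, their algorithm takes $O(n+m)$ expected space and $O(n+\log m)$ expected time per request, for $n$ tuples and $m$ earlier releases.

We give a short, self-contained proof of this theorem. Each sensitive value is placed at the head of a list of random decoys with decreasing random thresholds, and a request receives the first value whose threshold is at most $p$. One elementary lemma about this list yields both the resistance to collusion and the cost bounds, which become $O(n)$ under the same assumptions. We also show that the answers have the same joint distribution as those of the original algorithm, so the proof establishes the privacy guarantees of that algorithm too.

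## 1. INTRODUCTION

A data holder who wishes to publish a table can protect the individuals in it by randomizing their sensitive values. In *uniform perturbation*, a form of randomized response [12], the amount of randomization is set by a *retention probability* $p$. A larger $p$ gives more accurate data and weaker privacy.

### 1.1 Perturbation at multiple privacy levels

Recipients who are trusted to different degrees call for different values of $p$. Their copies cannot be produced independently, because a coalition could compare them and identify the true values. The copies must therefore be correlated, even though the holder does not know which levels will be requested later.

Xiao, Tao, and Chen [13] solved this problem with an algorithm called *multi-pert*. It derives each new copy from the two earlier copies at the nearest levels, using a three-sided coin with carefully chosen biases. Their analysis has three stages:

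- An induction with three cases shows that inserting a copy preserves a Markov structure.
- Two further arguments deduce the resistance to collusion and the distribution of each copy.
- An optimization over all request sequences shows that the stored copies can be compressed. An update procedure then maintains the compressed form.

Most of this work arises from inserting a new copy *between* existing ones. Our proof avoids insertion altogether.

### 1.2 Contributions

We prove the following statement, which contains the guarantees of Theorems 1–3 of [13]. Section 4 gives the precise definitions.

**MAIN THEOREM.** *Let a dataset have $n$ tuples and a finite sensitive domain. There is an online algorithm with the following properties for every fixed sequence of retention probabilities in $(0,1]$.*

1. *Every coalition has the same posterior belief about a sensitive value as its most trusted member.*
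2. *Every release is distributed as a uniform perturbation at the requested level.*
3. *If all levels are at least a constant $c>0$, then the expected space and the expected time per request are $O(n)$, counting arithmetic operations and random draws at unit cost.*

*Moreover, the releases have the same joint distribution as those of* multi-pert.

Property 2 is immediate from our construction. Properties 1 and 3 each follow in a few lines from Lemma 1, which rests on one fact: a uniform number conditioned to be at most $p$ is uniform on $(0,p]$. These proofs need no induction on requests, no case analysis, no coin biases, and no compression scheme. The biases of [13] appear only in the proof of the theorem's last sentence, on which Properties 1–3 do not depend.

Section 2 discusses earlier work. Sections 3 and 4 fix the notation and the problem. Section 5 presents the algorithm and proves Properties 1 and 2, and Section 6 proves Property 3. Section 7 establishes the equivalence with *multi-pert*, and Section 8 concludes.

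## 2. RELATED WORK

Earlier constructions of correlated releases fall into two groups, according to whether they sample one release at a time or all levels together.

**Release-based Approaches.** When the levels are known in advance, each release can be obtained by further perturbing the next more accurate one. Gupte and Sundararajan [4] and Girgis et al. [2] use such cascades. Pan [9] treats randomized response when the levels arrive in increasing order, by solving for the conditional probabilities explicitly. Wang et al. [11] study a multi-tier formulation for differentially private queries.

The shortest argument we know for arbitrary arrival order is that of Andersson, Retschmeier, Nelson, and Pagh [1, Lemma 4.2]. They define the joint distribution by a cascade, and sample each new release conditionally on the old ones. Their lemma concerns real additive noise, but the reasoning carries over to uniform perturbation and gives Properties 1 and 2. It does not give the cost bounds. To obtain those along this route, one must still derive an efficient conditional sampler, bound the number of changes among the stored values, and maintain a compressed history under insertions.

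**Process-based Approaches.** Koufogiannis, Han, and Pappas [5] couple Laplace noise at all privacy levels through a Markov process. The work closest to ours in method is that of Koufogiannis and Pappas [6], again for Laplace-type noise. They sample such a process once, store its jumps, and answer requests by lookup. Their jumps form a Poisson process on the logarithmic scale, so few need to be stored. We take this strategy from them.

Our probabilistic ingredients are also classical. The negative logarithms of our thresholds form a Poisson process, Lemma 1 expresses its lack of memory, and Lemma 2 is an instance of Wald's identity [10]. Similar sequences appear as the active indices of consistent weighted sampling [3, 8] and in jump consistent hashing [7].

What we add is the observation that, for uniform perturbation, the process is an elementary list from which the whole theorem of [13] can be read off. Our proofs do not invoke any of the results cited above.

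## 3. PRELIMINARIES

Let $DOM$ be the sensitive domain, of finite size $s$. We write $[E]$ for the indicator of a condition $E$. For $a\in[0,1]$ and $x,y\in DOM$, define

$$K_a(x,y)=a\,[x=y]+\frac{1-a}{s}. \tag{1}$$

Uniform perturbation with retention probability $p$ turns each sensitive value $x$ into $y$ with probability $K_p(x,y)$, independently across tuples. It leaves the non-sensitive values unchanged. We also call $p$ a *level*.

## 4. PROBLEM DEFINITION

The holder of a dataset $D$ with $n$ tuples receives requests one at a time. Each request names a level in $(0,1]$ and must be answered before the next is seen. (Level $0$ can be served with values independent of everything else, so we disregard it.) The sequence may have any length and order, and is unknown to the holder. As in the analysis of [13], the levels are fixed numbers that do not depend on the data or on the holder's random choices.

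Consider a tuple whose sensitive value $X$ has an arbitrary prior distribution, and let $Y(p)$ be the value released for it at level $p$. A coalition with a finite non-empty set $S$ of levels observes an event

$$L=\{Y(q)=y_q \text{ for all } q\in S\}.$$

Its most trusted member observes $best(L)=\{Y(p)=y_p\}$, where $p=\max S$. Property 1 requires that

$$\Pr[Q(X)\mid L]=\Pr[Q(X)\mid best(L)] \tag{2}$$

for every predicate $Q$ and every $L$ of positive probability. Property 2 requires that tuples be perturbed independently, with

$$\Pr[Y(p)=y\mid X=x]=K_p(x,y). \tag{3}$$

In measuring cost, a tuple or a number occupies unit space. An arithmetic operation, a comparison, or a uniform random draw takes unit time. Section 6 explains how to work with integers only when the levels have fixed precision. The lower bound $c$ on the levels, which is also assumed in [13], is needed only for the $O(n)$ bounds.

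## 5. MULTI-LEVEL UNIFORM PERTURBATION

### 5.1 Algorithm

A *ladder with head $x$* is a random list

$$\langle T_1,Z_1\rangle,\ \langle T_2,Z_2\rangle,\ \langle T_3,Z_3\rangle,\ \dots$$

defined as follows. The first value is $Z_1=x$. The *decoys* $Z_2,Z_3,\dots$ are uniform on $DOM$. The *thresholds* are given by $T_0=1$ and $T_k=T_{k-1}U_k$, where $U_1,U_2,\dots$ are uniform on $(0,1]$. All the decoys and all the $U_k$ are mutually independent.

The *answer* of the ladder at level $p$ is the first value whose threshold is at most $p$:

$$N(p)=\min\{k\ge1: T_k\le p\},\qquad Y(p)=Z_{N(p)}. \tag{4}$$

The index $N(p)$ is finite with probability 1, because $T_k\le U_k$ and, with probability 1, some $U_k$ is at most $p$.

The holder keeps one secret ladder per tuple, headed by the tuple's sensitive value. The random draws are independent across tuples and independent of $D$. Entries are generated when they are first needed, as shown in Figure 1.

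> **Algorithm** *ladder-pert* $(p)$
>
> 1. for each tuple $t\in D$
> 2. &emsp; scan the ladder of $t$ up to the first entry $\langle T,Z\rangle$ with $T\le p$, generating and saving new entries if the stored ones run out
> 3. &emsp; output $t$ with its sensitive value replaced by $Z$

**Figure 1: Answering a request at level $p$**

By Equation 4, an answer depends only on the ladder and the level. The order of the requests therefore plays no role in the analysis.

**Example 1.** Suppose that the true value is flu and the ladder begins

$$\langle 0.62,\text{flu}\rangle,\ \langle 0.35,\text{asthma}\rangle,\ \langle 0.08,\text{ulcer}\rangle.$$

Requests at levels $0.4$, $0.8$, and $0.2$ receive asthma, flu, and ulcer, respectively.

**Example 2.** One decoy would not be enough. Suppose that we returned $X$ for $p\ge T_1$ and $Z_2$ for all $p<T_1$. Two recipients holding different values would then know that the more trusted of them holds $X$. A ladder prevents this inference, because a decoy is replaced at lower levels in exactly the same way as the true value.

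### 5.2 Theoretical analysis

The next lemma makes the last observation precise. Fix a level $p$ and write $N=N(p)$. The *$p$-tail* of a ladder is the list

$$\langle T_N/p,\,Z_N\rangle,\ \langle T_{N+1}/p,\,Z_{N+1}\rangle,\ \dots$$

**LEMMA 1.** *Take a ladder with any head $x$. Conditioned on an event $Y(p)=y$ of positive probability, its $p$-tail is distributed as a ladder with head $y$.*

PROOF. Fix $k\ge1$, and condition on any values of $Z_1,\dots,Z_k$ and $T_1,\dots,T_{k-1}$ for which $N\ge k$ and $Z_k=y$. Then $T_k$ is uniform on $(0,T_{k-1}]$, where $T_{k-1}\ge p$, and $N=k$ holds exactly when $T_k\le p$.

Conditioning also on $T_k\le p$ makes $T_k/p$ uniform on $(0,1]$. It does not affect the later draws $U_{k+1},Z_{k+1},U_{k+2},\dots$, which are independent of all the variables mentioned so far. The $p$-tail is thus a ladder with head $y$. Averaging over $k$ and the conditioned values proves the lemma. □

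Property 1 follows directly.

**THEOREM 1.** *Algorithm* ladder-pert *satisfies Equation 2.*

PROOF. Let $p=\max S$. The entries before position $N(p)$ have thresholds above $p$, so every request at a level $q\le p$ skips them. Hence $Y(q)$ is the answer of the $p$-tail at level $q/p$. By Lemma 1,

$$\Pr[L\mid X=x]=\Pr[best(L)\mid X=x]\cdot g(L), \tag{5}$$

where $g(L)$ is the probability that a ladder with head $y_p$ answers $y_q$ at level $q/p$ for all $q\in S$. The factor $g(L)$ does not depend on $x$, and it is positive because $\Pr[L]>0$. It therefore cancels in Bayes' rule, which gives Equation 2. □

Property 2 needs only the definition of a ladder.

**THEOREM 2.** *Algorithm* ladder-pert *satisfies Equation 3.*

PROOF. With probability $p$ we have $T_1\le p$, and the answer is the head. Otherwise, the answer is a decoy. This decoy is uniform on $DOM$, because its position is determined by the thresholds, which are independent of the decoys. □

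**Remark.** Multiplying Equation 5 over all tuples gives the same factorization for entire releases, conditioned on $D$. Theorem 1 thus extends to predicates of the whole dataset, even under a prior that correlates the tuples.

## 6. MINIMIZING SPACE AND TIME

A request at level $p$ touches the first $N(p)$ entries of each ladder. Both costs are therefore governed by one expectation.

**LEMMA 2.** *For every $p\in(0,1]$, we have $E[N(p)]=1+\ln(1/p)$.*

PROOF. Write $N=N(p)$. Since $T_N=U_1\cdots U_N$,

$$\ln(1/T_N)=\sum_{k\ge1}[N\ge k]\,\ln(1/U_k).$$

We take expectations, using $\int_0^1\ln(1/u)\,du=1$. By Lemma 1, $T_N/p$ is uniform on $(0,1]$, so the left side has mean $1+\ln(1/p)$. On the right, the terms are non-negative, and the event $N\ge k$ depends only on $U_1,\dots,U_{k-1}$. The right side thus has mean $\sum_k\Pr[N\ge k]=E[N]$. □

**THEOREM 3.** *Algorithm* ladder-pert *answers a request at level $p$ in $O(n(1+\ln(1/p)))$ expected time. If all requested levels are at least $c$, it stores at most $n(1+\ln(1/c))$ ladder entries in expectation. For constant $c>0$, the expected space and the expected time per request are therefore $O(n)$, regardless of the number of requests.*

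PROOF. A request spends constant time on each of the first $N(p)$ entries of a ladder. No entry beyond position $N(c)$ is ever generated, and nothing besides $D$ and the ladders is stored. Apply Lemma 2 to each tuple. □

Storing $D$ takes $\Omega(n)$ space and writing a release takes $\Omega(n)$ time, so both bounds are optimal for constant $c$.

**Remark.** Real thresholds are unnecessary if all levels are multiples of $1/M$ for a known integer $M$. Round each threshold up to a multiple of $1/M$, and delete every entry whose rounded threshold equals that of its predecessor. No answer changes.

The shortened list can be generated directly. Its first numerator is uniform on $\{1,\dots,M\}$. After an entry with numerator $j>1$, the next surviving entry is the first with threshold at most $(j-1)/M$. By the conditioning in the proof of Lemma 1, its numerator is uniform on $\{1,\dots,j-1\}$, and its value is a fresh decoy. The list ends at numerator 1.

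## 7. EQUIVALENCE TO THE ORIGINAL ALGORITHM

Theorems 1–3 solve the problem of Section 4. The theorems of [13], however, are phrased in terms of *multi-pert*. We now show that they follow in that form as well.

We first recall how *multi-pert* treats a tuple with value $x$. A repeated level receives its earlier answer. For a new level $p$, let $p_l$ be the nearest earlier level above $p$, and let $y_l$ be its answer. If there is no such level, take $p_l=1$ and $y_l=x$. Put $\alpha=p/p_l$.

- If no earlier level is below $p$, the answer is drawn from $K_\alpha(y_l,\cdot)$.
- Otherwise, let $p_r$ be the nearest earlier level below $p$, let $y_r$ be its answer, and put $\beta=p_r/p$. The algorithm copies $y_l$ with probability $u$, copies $y_r$ with probability $v$, and draws a uniform value with probability $1-u-v$.

In terms of $\alpha$ and $\beta$, the biases given in Equations 3 and 4 of [13] are

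$$(u,v)=\begin{cases}\left(\dfrac{\alpha(1-\beta)}{1-\alpha\beta},\ \dfrac{(1-\alpha)\beta}{1-\alpha\beta}\right)&\text{if } y_l\ne y_r,\\[3ex] \left(\alpha,\ (1-\alpha)\Big(1-\dfrac{1-\beta}{1+(s-1)\alpha\beta}\Big)\right)&\text{if } y_l=y_r.\end{cases} \tag{6}$$

The proof below shows that this rule samples a ladder's answer conditionally on its earlier answers, in the manner of [1].

**THEOREM 4.** *For every dataset and every fixed sequence of levels in $(0,1]$, the releases of* ladder-pert *and* multi-pert *have the same joint distribution.*

PROOF. Both algorithms treat tuples independently, so fix one tuple with value $x$. Let $p_1>\dots>p_m$ be any levels, and put $p_0=1$ and $y_0=x$. Applying Equation 5 and Theorem 2 repeatedly, each time to the highest remaining level, gives

$$\Pr[Y(p_1)=y_1,\dots,Y(p_m)=y_m\mid X=x]=\prod_{i=1}^m K_{p_i/p_{i-1}}(y_{i-1},y_i). \tag{7}$$

By the chain rule, it suffices to show that the two algorithms give the next answer the same distribution, conditioned on any earlier answers of positive probability. This is clear for a repeated level.

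For a new level $p$, the conditional probability of $Y(p)=y$ is the product in Equation 7 with $p$ included, divided by the product without it. If no earlier level is below $p$, the quotient is $K_\alpha(y_l,y)$, as required. Otherwise, it is

$$\frac{K_\alpha(y_l,y)\,K_\beta(y,y_r)}{K_{\alpha\beta}(y_l,y_r)}=\frac{\alpha\, sK_\beta(y_l,y_r)\,[y=y_l]+(1-\alpha)\beta\,[y=y_r]+(1-\alpha)(1-\beta)\cdot\frac1s}{sK_{\alpha\beta}(y_l,y_r)},$$

where we expanded the numerator using Equation 1. This is a mixture of copying $y_l$, copying $y_r$, and drawing a uniform value.

If $y_l\ne y_r$, then $sK_\beta(y_l,y_r)=1-\beta$ and the denominator is $1-\alpha\beta$. The two copying weights are then the $u$ and $v$ of Equation 6.

If $y_l=y_r$, the denominator is $1+(s-1)\alpha\beta$. The uniform draw then has weight

$$\frac{(1-\alpha)(1-\beta)}{1+(s-1)\alpha\beta}=1-u-v,$$

and the remaining weight $u+v$ goes to copying the common value. □

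Equations 2 and 3 depend only on the joint distribution of the data and the releases. They therefore hold for *multi-pert*, which gives Theorems 1 and 2 of [13]. Their Theorem 3 asks for an implementation of *multi-pert* with $O(n+m)$ expected space and $O(n+\log m)$ expected time, for levels at least a constant $c$. By Theorems 3 and 4, *ladder-pert* produces exactly the required output distribution within these bounds. This completes the proof of the Main Theorem.

## 8. CONCLUSIONS

Multi-level uniform perturbation reduces to a lookup in one random list per tuple. The part of the list that serves a level $p$ and all lower levels is, after rescaling, a list of the same kind headed by the answer at $p$. This fact shows that collusion reveals nothing further, and it also determines the expected number of entries in use. The theorem of Xiao, Tao, and Chen follows under its original assumptions, with costs that do not depend on the number of releases.
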